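\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Undesigning Strassen's Algorithm:\\ Tensor Rank with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2017, Grochow and Moore explained Strassen's algorithm by a calculation in which every unwanted term has an index that occurs just once, and so vanishes when that index is summed over a 2-design. We ask what is left of the saving when each of the $n^3$ terms of the matrix multiplication tensor is given its own arbitrary weight, so that such sums no longer vanish and the usual recursion no longer applies. Using a recent bound on rectangular matrix multiplication, we show that over a field of characteristic zero every such tensor has rank at most $n^{2.8+o(1)}$, which is below the $n^{\log_2 7}$ that Strassen obtained without weights. We also give a self-contained proof, valid over any commutative ring, that for odd $k \ge 3$ the trace of a product of $k$ matrices, with arbitrary weights on its $n^k$ terms, has rank $O(k^{10/9} n^{k-1/9})$. It follows that, over a field, the tensor of a fixed graph admits a polynomial saving for all weights if and only if the graph is not bipartite. All our bounds concern tensor rank, not the total number of arithmetic operations.
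\end{abstract}

\section{Introduction}

Strassen~\cite{strassen} discovered that the matrix multiplication tensor $\MM_n = \sum_{i,j,l} x_{ij} y_{jl} z_{li}$ is a sum of far fewer than $n^3$ products of linear forms. His exponent $\log_2 7 = 2.807\ldots$ has been lowered many times, and the optimal exponent $\omega$ has recently been shown to be at most $9/4$~\cite{openai,li}. Alongside these improvements runs a simpler question: why should there be any saving at all?

Grochow and Moore~\cite{GM} gave a short answer. Let $v_1,\dotsc,v_N \in \C^n$ be a 2-design, meaning that $\sum_i v_i = 0$ and $\sum_i \ket{v_i}\bra{v_i} = (N/n)\,\id$. Then
\begin{equation}
\label{eq:GM}
\frac{n^3}{N^3} \sum_{i,j,l}
\ket{v_i}\bra{v_j-v_i} \otimes \ket{v_j}\bra{v_l-v_j} \otimes \ket{v_l}\bra{v_i-v_l}
= \MM_n - \id^{\otimes 3} \, .
\end{equation}
For the $N=n+1$ corners of a simplex only $n^3-n$ summands are nonzero, and $n=2$ gives Strassen's seven products. The same calculation works for a cycle of $k$ factors. The nonzero summands are then the $n^k+(-1)^k n$ proper colorings of the cycle with $n+1$ colors, so something is saved only when $k$ is odd.

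Multiplying out~\eqref{eq:GM} produces six mixed terms, and they disappear because of two separate facts. The first is combinatorial: each of them has a \emph{lonely} index, which occurs in only one factor. The second is algebraic: the design sums to zero. We would like to know how much can be done with the first fact alone.

One way to remove the second fact is to give each triple of indices its own weight $\tau_{ijl}$. The sum of $\ket{v_i}\bra{v_j} \otimes \ket{v_j}\bra{v_l} \otimes \ket{v_l}\bra{v_i}$ from which Grochow and Moore start is then a linear image, with $N$ in place of $n$, of the tensor
\begin{equation}
\label{eq:weighted}
\sum_{i,j,l=1}^n \tau_{ijl} \, x_{ij} \, y_{jl} \, z_{li} \, .
\end{equation}
Weights of the form $\alpha_{ij}\beta_{jl}\gamma_{li}$ can be scaled away, but these account for at most $3n^2$ of the $n^3$ parameters. For general weights, the sum over a lonely index has no reason to vanish. Nor can we recurse in the usual way, since the blocks of~\eqref{eq:weighted} are all different tensors. How large can the rank of~\eqref{eq:weighted} be?

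We show that in characteristic zero it is at most $n^{2.8+o(1)}$, whatever the weights (Theorem~\ref{thm:triangle}). The role of parity survives as well. Over any commutative ring, weighted odd cycles of any fixed length allow a saving of order $n^{1/9}$ (Theorem~\ref{thm:cycle}), while over a field, bipartite graphs with nonzero weights allow none (Corollary~\ref{cor:graphs}).

The idea is that a weighted sum over a lonely index, although it is not zero, can be carried out inside one linear form, where it costs no multiplications. We therefore pack polynomially many terms into each product, and arrange that every resulting mixed term has a lonely index with a polynomially large range. Our linear forms depend on all the weights, and we make no claim about the cost of evaluating them.

\subsection{Other work on weighted matrix multiplication}

Cohn and Umans~\cite{CU} studied the \emph{smallest} rank of~\eqref{eq:weighted} over all nonzero weights, which they called the support rank; see also Vrana~\cite{vrana}. Li~\cite[Lemma~2.9 and Corollary~2.10]{li} has since shown that this minimum is at least $n^\omega$, so nonzero weights never lower the exponent. Our question is about the \emph{largest} rank.

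For $n=2$, the proof of Theorem~1 of Bl\"aser, Christandl, and Zuiddam~\cite{BCZ} shows that the rank is exactly $7$ for all nonzero weights. Applied block by block, this bounds the rank by $7n^3/8$ for even $n$. We know of no published bound for general weights that saves more than a constant factor, either for~\eqref{eq:weighted} or for longer cycles. When all weights are $1$, better exponents than ours are known for odd cycles and other graphs, beginning with the tensor surgery of Christandl and Zuiddam~\cite{CZ} and continuing in~\cite{CVZ,zhou,anand,WCLG}. Those arguments use the fact that the unweighted tensor is a power of a smaller one, which fails for general weights.

\subsection{Related work}

Our ingredients have a long history. Packing several terms into one product and then subtracting the mixed terms is Pan's trilinear aggregation~\cite{pan}, and it also underlies Sch\"onhage's construction~\cite{schonhage}. Reading one string of digits as a pair of indices in many different ways is familiar from the laser method~\cite{strassenLaser,CW} and from the uniquely solvable puzzles of~\cite{CKSU}. Choosing these readings from a code, so that the mixed terms coincide often, is close to the way Alon, Moitra, and Sudakov~\cite{AMS} cover a nearly complete graph by large induced matchings. Our contribution is to combine these ideas so that no step depends on the values of the weights.

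\section{Weights, lonely indices, and odd cycles}

We refer to~\cite{BCS} for background on algebraic complexity. Fix a commutative ring, and let $x^{(0)},\dotsc,x^{(k-1)}$ be disjoint sets of variables. A \emph{tensor} is a polynomial that is linear in each set. Its \emph{rank} is the least number of products $\ell_0(x^{(0)}) \dotsm \ell_{k-1}(x^{(k-1)})$ of linear forms that add up to it. Given any function $\tau$ from $[n]^k$ to the ring, the \emph{weighted $k$-cycle} is
\begin{equation}
\label{eq:cycle}
T_\tau = \sum_{i_0,\dotsc,i_{k-1} \in [n]} \tau(i_0,\dotsc,i_{k-1}) \prod_{j \in \Z/k\Z} x^{(j)}_{i_j,\, i_{j+1}} \, .
\end{equation}
For $\tau = 1$ this is the trace of a product of $k$ matrices, and for $k=3$ it is~\eqref{eq:weighted}.

The following observation takes the place of the design property.

\begin{lemma}
\label{lem:lonely}
Let $T = \sum_{p \in P} \sum_{q \in Q} c(p,q) \prod_j \ell_j^{p,q}$, where the $c(p,q)$ are scalars and $\ell_j^{p,q}$ is a linear form in $x^{(j)}$. Suppose that $q$ is lonely: there is a $j_0$ such that $\ell_j^{p,q}$ is independent of $q$ for all $j \ne j_0$. Then $T$ has rank at most $|P|$.
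\end{lemma}

\begin{proof}
For each $p$, the inner sum is the product of the linear form $\sum_q c(p,q)\,\ell_{j_0}^{p,q}$ and the other $k-1$ forms.
\end{proof}

Our lonely indices will be sets of bits. If $w$ is a bit string and $S$ is a set of positions, write $w|_S$ for the substring at those positions, and $\overline S$ for the complement of $S$. The map $w \mapsto (w|_S, w|_{\overline S})$ is a bijection, so each $S$ gives a way of reading $w$ as a pair of indices. If we take the first index from one reading $S$ and the second from another reading $S'$, we get $(w|_S, w|_{\overline{S'}})$, which ignores the bits in $S' \setminus S$. We want many readings for which these differences are large, and random ones will do.

\begin{lemma}
\label{lem:random}
Let $a,b \ge 1$, let $S$ and $S'$ be independent uniformly random $a$-element subsets of an $(a+b)$-element set, and let $\beta(a,b) = \E\, 2^{-|S' \setminus S|}$. For every $\xi > 0$,
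\[
\beta(a,b) \le (a+b+1) \left( \frac{a\,(1+\xi)}{a+b} \right)^{a} \left( \frac{b\,\big(1+\frac{1}{2\xi}\big)}{a+b} \right)^{b} .
\]
\end{lemma}

\begin{proof}
Given $S$, there are $\binom{a}{d}\binom{b}{d}$ sets $S'$ with $|S' \setminus S| = d$. Hence
\[
\binom{a+b}{a}\, \beta(a,b) = \sum_d \binom{a}{d} \xi^d \binom{b}{d} (2\xi)^{-d}
\le (1+\xi)^a \Big(1+\frac{1}{2\xi}\Big)^b .
\]
Now use the standard estimate $\binom{a+b}{a} \ge (a+b)^{a+b} / \big((a+b+1)\, a^a b^b\big)$.
\end{proof}

\begin{theorem}
\label{thm:cycle}
There is an absolute constant $C$ such that, over any commutative ring, for every odd $k \ge 3$, every $n \ge 1$, and every $\tau$, the weighted $k$-cycle $T_\tau$ has rank at most $C\, k^{10/9}\, n^{k-1/9}$.
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute. Suppose first that $n = 4^h$ with $h \ge 1$. We will show that the rank is $O(k\, n^{k-1/9})$.

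Since $(1+2^{-1/2})/2 < 0.854 < 2^{-2/9}$, Lemma~\ref{lem:random} with $\xi = 2^{-1/2}$ gives $\beta(h,h) = O(n^{-2/9})$. Let $K = \lfloor \beta(h,h)^{-1/2} \rfloor$. As $2^{-h} \le \beta(h,h) \le 1$, we have $1 \le K \le n$ and $K = \Omega(n^{1/9})$. There are $h$-element sets $S_1,\dotsc,S_K \subset [2h]$ with
\begin{equation}
\label{eq:code}
\sum_{s \ne u} 2^{-|S_u \setminus S_s|} \le 1 \, ,
\end{equation}
because for independent random sets the left side has expectation $K(K-1)\,\beta(h,h) \le 1$.

Write each index in~\eqref{eq:cycle} as a pair of $h$-bit strings, $i_j = (R_{j-1}, L_j)$. The sum then runs independently over the $k$ pairs $(L_j,R_j)$, and the variable in the $j$th factor is determined by
\begin{equation}
\label{eq:depends}
R_{j-1}, \quad L_j, \quad R_j, \quad L_{j+1} \, .
\end{equation}
Divide the $n$ values of $(L_0,R_0)$ into $\lceil n/K \rceil$ batches of size at most $K$. Let $B$ be the part of $T_\tau$ coming from one batch. It suffices to show that $B$ has rank at most $k\, n^{k-1}$.

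Let $s$ and $u$ range over the members of the batch, numbered from $1$. For the $s$th member, we use the reading $S_s$ to enumerate the other $k-1$ pairs. That is, we let $w = (w_1,\dotsc,w_{k-1})$ range over the $n^{k-1}$ tuples of $2h$-bit strings, and set
\[
L_j = w_j|_{S_s} \, , \qquad R_j = w_j|_{\overline{S_s}} \qquad (j \ne 0) \, .
\]
Write $x_j^s$ for the resulting variable in the $j$th factor, and $\tau^s$ for the resulting weight. Both are functions of $w$, and
\[
B = \sum_w \sum_s \tau^s \prod_j x_j^s \, .
\]

Now walk around the cycle in steps of two, letting $J_m = \{1,3,\dotsc,2m-1\} \subseteq \Z/k\Z$ for $1 \le m \le k$. Since $k$ is odd, $|J_m| = m$. Put $X_j = \sum_u x_j^u$, and define
\[
B_m = \sum_w \sum_s \tau^s \prod_{j \in J_m} x_j^s \prod_{j \notin J_m} X_j \, .
\]
At one end of this sequence we have $B_k = B$. At the other end,
\[
B_1 = \sum_w \Big( \sum_s \tau^s x_1^s \Big) \prod_{j \ne 1} X_j
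\]
has rank at most $n^{k-1}$. For $1 \le m < k$, the mixed terms separating one from the next are
\begin{equation}
\label{eq:mixed}
B_m - B_{m+1} = \sum_{s \ne u} \; \sum_w \tau^s \, x_{2m+1}^u \prod_{j \in J_m} x_j^s \prod_{j \notin J_{m+1}} X_j \, .
\end{equation}

Fix $s \ne u$. Since $2m \not\equiv 0 \pmod k$, there is a string $w_{2m}$, with the subscript read modulo $k$. By~\eqref{eq:depends}, it can affect only the weight and the three distinct factors numbered $2m-1$, $2m$, and $2m+1$. The first of these factors is $x^s_{2m-1}$, which sees only its bits in $S_s$. The last is $x^u_{2m+1}$, which sees only its bits outside $S_u$. So the bits of $w_{2m}$ in $S_u \setminus S_s$ form a lonely index, and by Lemma~\ref{lem:lonely} the sum over $w$ in~\eqref{eq:mixed} has rank at most $n^{k-1}\, 2^{-|S_u \setminus S_s|}$. By~\eqref{eq:code}, the rank of $B_m - B_{m+1}$ is at most $n^{k-1}$. Therefore
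\[
B = B_1 - \sum_{m=1}^{k-1} (B_m - B_{m+1})
\]
has rank at most $k\, n^{k-1}$, as required.

Finally, let $n$ be arbitrary. If $n < 4k$, the trivial bound $n^k$ is already at most $(4k)^{1/9} n^{k-1/9}$. Otherwise there is an $n_0 = 4^h$ with $h \ge 1$ and $n/(4k) < n_0 \le n/k$. Padding with zero weights, cut the range of each index into $q = \lceil n/n_0 \rceil$ blocks of size $n_0$. This writes $T_\tau$ as a sum of $q^k$ weighted cycles of size $n_0$. Since $(q n_0)^k \le (1+1/k)^k n^k \le e\, n^k$, its rank is
\[
O\big(q^k\, k\, n_0^{k-1/9}\big) = O\big(k\, n^k\, n_0^{-1/9}\big) = O\big(k^{10/9}\, n^{k-1/9}\big) \, . \qedhere
\]
\end{proof}

For $k=3$ and $\tau=1$, this proves that $\MM_n$ has rank $O(n^{26/9})$ over every commutative ring, without a base case or a recursion. It also shows where the saving comes from. A lonely index lets us make two factors agree cheaply if they are two steps apart, and steps of two reach the whole cycle exactly when its length is odd.

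Parity is in fact the only obstacle. Given a finite graph $G=(V,E)$, put an index on each edge and a set of variables at each vertex. If $E(v)$ denotes the set of edges at $v$, the \emph{weighted graph tensor} is
\[
T_{G,\tau} = \sum_{i \in [n]^E} \tau(i) \prod_{v \in V} x^{(v)}_{i|_{E(v)}} \, .
\]

\begin{corollary}
\label{cor:graphs}
Fix a graph $G$ and a field. If $G$ is not bipartite, then $T_{G,\tau}$ has rank $O(n^{|E|-1/9})$ for every $\tau$, with a constant depending only on $G$. If $G$ is bipartite and all weights are nonzero, then $T_{G,\tau}$ has rank exactly $n^{|E|}$.
\end{corollary}

\begin{proof}
Suppose $G$ contains a cycle of odd length $k$. For each of the $n^{|E|-k}$ ways to fix the indices on all other edges, what remains is a weighted $k$-cycle times one fixed variable for each vertex off the cycle. Apply Theorem~\ref{thm:cycle} to each of these.

If $G$ is bipartite, view $T_{G,\tau}$ as a matrix whose rows and columns are indexed by the choices of one variable per vertex on the two sides. Each edge has one end on each side, so both index sets are $[n]^E$, and the matrix is diagonal with entries $\tau(i)$. A product of linear forms gives a matrix of rank at most one, so $n^{|E|}$ products are needed. This many clearly suffice.
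\end{proof}

\section{Below Strassen's exponent, from rectangular products}

When $k=3$, the proof above corrects twice, and each correction uses only half the bits of the indices involved. We can do better by noticing that only one factor has to carry the weights. Making the other two agree is then an unweighted problem, which we can hand to a fast algorithm for rectangular matrices. This frees all the bits of two indices for the one remaining correction.

We need one fact about unweighted matrix multiplication. In the usual notation it says that $\omega(1,2,2/3)=3$. It is a special case of a recent theorem of Uzna\'nski~\cite[Theorem~1.1]{uznanski}, and is recorded in this form in~\cite[Fact~7.2]{SZ}.

\begin{theorem*}[Uzna\'nski]
Over any field of characteristic zero, if $X$, $Y$, and $Z$ are matrices of variables of sizes $m^6 \times m^3$, $m^3 \times m^2$, and $m^2 \times m^6$, then the tensor $\tr XYZ$ has rank at most $m^{9+o(1)}$.
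\end{theorem*}

\begin{theorem}
\label{thm:triangle}
Over any field of characteristic zero, the weighted matrix multiplication tensor~\eqref{eq:weighted} has rank at most $n^{14/5+o(1)}$, where the $o(1)$ does not depend on the weights.
\end{theorem}

\begin{proof}
Padding with zero weights increases $n$ by at most a constant factor, so we may assume that $n = 2^{15t}$ with $t$ large. Let $K = 2^{3t}$. Divide a set of $30t$ positions into two parts $P_1$ and $P_2$, of sizes $24t$ and $6t$. We claim that there are sets $S_1,\dotsc,S_K$ of positions with
\begin{equation}
\label{eq:code2}
|S_s \cap P_1| = 10t \, , \qquad |S_s \cap P_2| = 5t \, , \qquad \sum_{s \ne u} 2^{-|S_u \setminus S_s|} \le 1 \, .
\end{equation}
To see this, choose all the sets $S_s \cap P_1$ and $S_s \cap P_2$ independently and uniformly. The expectation of the sum is at most $K^2\, \beta(10t,14t)\, \beta(5t,t)$. By Lemma~\ref{lem:random}, with $\xi=1$ and $\xi=1/6$ respectively, this is at most
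\[
(24t+1)(6t+1) \left[ 64 \left(\frac56\right)^{10} \left(\frac78\right)^{14} \left(\frac{35}{36}\right)^{5} \frac23 \right]^t .
\]
The number in brackets is $0.923\ldots$, so the claim holds for large $t$.

Write the index $i$ as a pair $(s,r)$, with $s \in [K]$ and $r \in [2^{12t}]$. Given $s$, enumerate the other two indices by a string $w \in \{0,1\}^{30t}$, setting $j = w|_{S_s}$ and $l = w|_{\overline{S_s}}$. Each has $15t$ bits, as it should. Write $\tau^s$, $x^s$, $y^s$, and $z^s$ for the resulting $\tau_{ijl}$, $x_{ij}$, $y_{jl}$, and $z_{li}$. These are functions of $(r,w)$, and $y^s$ does not depend on $r$. The tensor~\eqref{eq:weighted} is
\begin{equation}
\label{eq:split}
\sum_{r,w} \sum_s \tau^s x^s y^s z^s
= \sum_{r,w} \Big( \sum_s \tau^s x^s \Big) \Big( \sum_u y^u z^u \Big)
- \sum_{s \ne u} \; \sum_{r,w} \tau^s x^s y^u z^u \, .
\end{equation}
There are $2^{42t} = n^{14/5}$ pairs $(r,w)$.

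In the last sum, $x^s$ sees only the bits of $w$ in $S_s$, and $z^u$ sees only those outside $S_u$. The bits in $S_u \setminus S_s$ are therefore lonely. By Lemma~\ref{lem:lonely} and~\eqref{eq:code2}, this sum has rank at most
\[
\sum_{s \ne u} 2^{42t}\, 2^{-|S_u \setminus S_s|} \le 2^{42t} \, .
\]

For the first sum on the right of~\eqref{eq:split}, fix $w|_{P_1}$ and let $g = w|_{P_2}$ vary. The variable $z^u$ depends on $g$ only through the $t$ bits $g|_{P_2 \setminus S_u}$. For $c \in \{0,1\}^t$, let $Z_{(u,c),\,r}$ be the variable $z^u$ obtained when those bits equal $c$, and let
\[
X_{r,\,g} = \sum_s \tau^s x^s \, , \qquad
Y_{g,\,(u,c)} = \begin{cases} y^u & \text{if } g|_{P_2 \setminus S_u} = c \, , \\ 0 & \text{otherwise.} \end{cases}
\]
Then $(YZ)_{g,r} = \sum_u y^u z^u$, so the sum over $r$ and $g$ is $\tr XYZ$. The entries of $X$, $Y$, and $Z$ are linear forms in the $x$, $y$, and $z$ variables respectively. Their sizes are
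\[
2^{12t} \times 2^{6t} \, , \qquad 2^{6t} \times 2^{4t} \, , \qquad 2^{4t} \times 2^{12t} \, .
\]
Substituting linear forms for variables does not increase rank, so Uzna\'nski's theorem with $m = 2^{2t}$ bounds the rank of $\tr XYZ$ by $2^{18t+o(t)}$. Summing over the $2^{24t}$ values of $w|_{P_1}$ gives $2^{42t+o(t)}$. Thus both sums on the right of~\eqref{eq:split} have rank at most $n^{14/5+o(1)}$.
\end{proof}

\section{Future directions}

\paragraph{Better families of readings?}
We chose the parameters in Theorem~\ref{thm:triangle} to be round, but tuning them cannot gain much. With $K$ readings, our count of products is at least $(n^3/K)\big(1+\sum_{s \ne u} 2^{-|S_u \setminus S_s|}\big)$. Each of the $2\log_2 n$ positions lies in $S_u \setminus S_s$ for at most $K^2/4$ pairs $(s,u)$. By convexity the sum is then $\Omega(K^2/\sqrt{n})$ whenever $K \ge \log_2 n$, so the count is $\Omega(n^{11/4})$. One might try readings that do not come from sets of coordinates, or pack the mixed terms together in their turn.

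\begin{question}
Does every weighted matrix multiplication tensor have rank $O(n^{c})$ for some fixed $c < 11/4$?
\end{question}

\paragraph{Do weights cost anything?}
For some graphs they do. Over $\C$, the tensors of rank at most $r$ in the variables of $T_{G,\tau}$ form a set of dimension at most $r \sum_v n^{\deg v}$, while the weights form a space of dimension $n^{|E|}$. So if $G$ consists of three disjoint triangles, some weights require rank at least $n^7/9$, whereas $\omega \le 9/4$ gives rank at most $n^{27/4+o(1)}$ for unit weights. For a single triangle this dimension count gives only $n/3$.

\begin{question}
Is the largest rank of a weighted matrix multiplication tensor $n^{\omega+o(1)}$?
\end{question}

\paragraph{Very long cycles?}
Theorem~\ref{thm:cycle} saves a constant factor for odd $k$ up to a small constant times $n^{1/10}$. If instead $n$ is fixed and $k$ grows, our bound becomes trivial, and the $k$-factor version of~\eqref{eq:GM} saves just $n-1$ products. We do not know what happens in this range, even without weights.

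\begin{question}
For fixed $n$, is the rank of the trace of a product of $k$ matrices of size $n \times n$ equal to $(1-o(1))\,n^k$ as $k \to \infty$ through odd values?
\end{question}

\begin{thebibliography}{WCLG26}

\bibitem[AMS13]{AMS}
N.~Alon, A.~Moitra, and B.~Sudakov.
Nearly complete graphs decomposable into large induced matchings and their applications.
\emph{J. Eur. Math. Soc.}, 15:1575--1596, 2013.

\bibitem[Ana26]{anand}
E.~Anand.
The asymptotic rank of the five-cycle tensor.
arXiv:2611.36285, 2026.

\bibitem[BCS97]{BCS}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}.
Springer, 1997.

\bibitem[BCZ17]{BCZ}
M.~Bl\"aser, M.~Christandl, and J.~Zuiddam.
The border support rank of two-by-two matrix multiplication is seven.
arXiv:1705.09652, 2017.

\bibitem[CKSU05]{CKSU}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans.
Group-theoretic algorithms for matrix multiplication.
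In \emph{Proc. FOCS}, 2005.

\bibitem[CU13]{CU}
H.~Cohn and C.~Umans.
Fast matrix multiplication using coherent configurations.
In \emph{Proc. SODA}, 2013. arXiv:1207.6528.

\bibitem[CVZ19]{CVZ}
M.~Christandl, P.~Vrana, and J.~Zuiddam.
Asymptotic tensor rank of graph tensors: beyond matrix multiplication.
\emph{Comput. Complexity}, 28, 2019. arXiv:1609.07476.

\bibitem[CW90]{CW}
D.~Coppersmith and S.~Winograd.
Matrix multiplication via arithmetic progressions.
\emph{J. Symbolic Comput.}, 9:251--280, 1990.

\bibitem[CZ19]{CZ}
M.~Christandl and J.~Zuiddam.
Tensor surgery and tensor rank.
\emph{Comput. Complexity}, 28, 2019. arXiv:1606.04085.

\bibitem[GM17]{GM}
J.~A. Grochow and C.~Moore.
Designing Strassen's algorithm.
arXiv:1708.09398, 2017.

\bibitem[Li26]{li}
B.~Li.
Semidirect sums of tensors and the matrix multiplication exponent.
arXiv:2611.04175, 2026.

\bibitem[Ope26]{openai}
OpenAI.
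An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem[Pan80]{pan}
V.~Ya. Pan.
New fast algorithms for matrix operations.
\emph{SIAM J. Comput.}, 9:321--342, 1980.

\bibitem[Sch81]{schonhage}
A.~Sch\"onhage.
Partial and total matrix multiplication.
\emph{SIAM J. Comput.}, 10:434--455, 1981.

\bibitem[Str69]{strassen}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numer. Math.}, 13:354--356, 1969.

\bibitem[Str87]{strassenLaser}
V.~Strassen.
Relative bilinear complexity and matrix multiplication.
\emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem[SZ26]{SZ}
Z.~Song and R.~Zhang.
A matrix Lee--Sidford barrier and faster semidefinite programming.
arXiv:2611.30757, 2026.

\bibitem[Uzn26]{uznanski}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\bibitem[Vra24]{vrana}
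P.~Vrana.
Partial and weighted matrix multiplication.
arXiv:2408.15728, 2024.

\bibitem[WCLG26]{WCLG}
Z.~Wang, Y.~Cao, H.~Li, and X.-S. Gao.
Three-block bounds for the asymptotic rank of weighted graph tensors.
arXiv:2611.37796, 2026.

\bibitem[Zho26]{zhou}
H.~Zhou.
Asymptotic rank of weighted graph tensors via completely positive bounds.
arXiv:2610.34273, 2026.

\end{thebibliography}
\end{document}
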